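\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\boldsymbol 1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Identifiability of Thurstone mixtures]{Mixtures of $k$ Thurstone Models Are Identifiable from Rankings of $2k+O(1)$ Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when a finite mixture of random utility models is determined by the distribution of the rankings it generates. For the Thurstone model, in which the noise is Gaussian, Zhao, Villamil and Xia showed that mixtures of $k$ components are not identifiable with $2k-1$ items, and are identifiable outside a null set of parameters with $\max\{4k-2,6\}$ items. Their results leave open whether any number of items makes every mixture identifiable.

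We prove that $4k-2$ items suffice, with no assumption on the utilities or the mixing weights. This bound holds for every positive continuous P\'olya frequency noise density. For Gaussian noise we then show that $2k+C$ items suffice, where $C$ is an absolute constant, which determines the threshold up to an additive constant. We also obtain linear bounds for Cauchy noise, and for Gaussian utilities whose variances are unknown and depend on both the item and the component.
\end{abstract}

\section{Introduction}

\subsection{Problem Setup}
Let $\{P_\theta\}$ be a family of probability distributions. If any $2k$ distinct members of the family are linearly independent, then a mixture of $k$ members determines its components and their weights. For many families on the real line, such as the normal distributions, this holds for all $k$ \cite{Teicher}. On a finite sample space it fails once $k$ is large, and one has to ask:

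\textit{How large must the sample space be, in terms of $k$, for every mixture of $k$ components to be recoverable?}

We study this question for rankings of $n$ items generated by a \textit{random utility model}. Fix a probability density $f$ on $\R$. Given $\theta\in\R^n$, item $j\in[n]:=\{1,\ldots,n\}$ receives the utility
\begin{equation}\label{eq:rum}
U_j=\theta_j+\varepsilon_j,
\end{equation}
where $\varepsilon_1,\ldots,\varepsilon_n$ are independent with density $f$. Only the ranking of the items by utility is observed, and we write $P_\theta$ for its distribution. Standard normal noise gives the \textit{Thurstone model} \cite{Thurstone}, and Gumbel noise gives the \textit{Plackett--Luce model} \cite{Yellott}. These are standard models in preference learning and rank aggregation \cite{APX}. Their mixtures describe populations made up of several types of users.

Adding a constant to all coordinates of $\theta$ does not change $P_\theta$, so we identify vectors that differ by a constant.

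\begin{defi}
Mixtures of $k$ components are \textit{identifiable on $n$ items} if the following holds. Whenever
\[
\sum_{i=1}^k w_iP_{\theta^i}=\sum_{i=1}^k \widetilde w_iP_{\widetilde\theta^i}
\]
for probability vectors $w,\widetilde w\in\R^k$ and parameters $\theta^i,\widetilde\theta^i\in\R^n$, the measures $\sum_iw_i\delta_{\theta^i}$ and $\sum_i\widetilde w_i\delta_{\widetilde\theta^i}$ coincide on $\R^n/\R\one$.
\end{defi}

The weaker property of \textit{generic} identifiability permits a null set of exceptions. It gives no guarantee for any particular mixture. For instance, it says nothing about types of users who agree on most of the items, because such configurations form a null set. For the Thurstone model, Zhao, Villamil and Xia \cite{ZVX} proved that identifiability fails when $n\le 2k-1$ and that generic identifiability holds when $n\ge\max\{4k-2,6\}$. This leaves the following question.

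\begin{question}\label{Q}
Let $k\ge2$. Are mixtures of $k$ Thurstone models identifiable when the number of items is large enough? If so, how many items are needed, and what happens for other noise distributions?
\end{question}

As far as we know, the first part has been open for every $k\ge 2$. The Thurstone model is harder to handle than the Plackett--Luce model because its ranking probabilities are multivariate normal integrals and not rational functions.

\subsection{Our Contribution}

\subsubsection{General Noise}
Theorem \ref{th:general} answers the first part of Question \ref{Q} affirmatively. For Gaussian, logistic, Gumbel and Laplace noise, among others, mixtures of $k$ components are identifiable on $n\ge4k-2$ items. For these models the exceptional set in the theorem of \cite{ZVX} is therefore empty. The same argument gives a linear bound for Cauchy noise.

\subsubsection{Gaussian Noise}
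Theorem \ref{th:sharp} shows that the threshold for the Thurstone model lies between $2k$ and $2k+C$, where $C$ is an absolute constant. For large $k$, this is about half the number of items used in \cite{ZVX} for generic identifiability. We do not compute $C$, and we do not decide whether the threshold is exactly $2k$. Theorem \ref{th:hetero} shows that $8k-3$ items suffice when all the variances are unknown as well.

\subsection{Related Works}

\subsubsection{Mixtures of Plackett--Luce Models}
Zhao, Piech and Xia \cite{ZPX} proved that mixtures of $k$ Plackett--Luce models are not identifiable on $2k-1$ items, and that mixtures of two are identifiable on four or more items. They conjectured that $2k$ is the threshold for all $k$. Theorem \ref{th:sharp} establishes the Gaussian counterpart of that statement up to an additive constant. Partial rankings are treated in \cite{ZX}. Mixtures of two components observed through choices or pairwise comparisons are treated in \cite{CKT,Tang,ZZLL}. The arguments in these papers rely on the rational form of the Plackett--Luce probabilities.

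\subsubsection{Mixtures of Other Ranking Models}
The work closest to ours is \cite{ZVX}. Its negative result covers all symmetric noise densities, and its generic result covers general random utility models. In these models, the rankings induced on disjoint sets of items are independent. This fact is used in \cite{ZPX} to obtain generic identifiability by the tensor method of Allman, Matias and Rhodes \cite{AMR}. For Mallows mixtures, Liu and Moitra \cite{LM} and Mao and Wu \cite{MW} single out components by tests that involve few items. We also multiply tests on disjoint sets of items. The difficulty in removing genericity is that many components may differ on the same few items, so that disjoint distinguishing sets need not exist.

\subsubsection{Sign Changes and Tame Geometry}
Testing a function against a product with the same sign changes is a classical device in the theory of total positivity \cite{Karlin}. Kalai, Moitra and Valiant \cite{KMV} used it to show that finitely many moments determine a Gaussian mixture. In our proof the factors of the product are comparisons with other items. The sharper bound also uses the o-minimality of the Pfaffian closure \cite{Speissegger,LS}. Our Lemma \ref{lem:chain} is a uniform version of the descending chain property for analytic zero sets studied by Tougeron \cite{Tougeron}.

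\section{Main Results}

\subsection{General Noise}
We measure a noise density by how often linear combinations of its translates can change sign.

\begin{defi}\label{def:index}
Let $\lambda$ be a positive integer. A density $f$ is \textit{$\lambda$-regular} if it is continuous and positive on $\R$ and if, for every $q\ge0$, every linear combination of $q+1$ translates of $f$ has at most $\lambda q$ sign changes.
\end{defi}

The main examples are the \textit{P\'olya frequency densities}, for which the kernel $f(x-y)$ is totally positive. They include the Gaussian, logistic, Gumbel, Laplace and hyperbolic secant densities. By the variation diminishing theorem \cite{Schoenberg,Karlin}, they satisfy
\begin{equation}\label{eq:vd}
S\Big(\sum_{i=0}^q c_if(\cdot-\alpha_i)\Big)\le S(c_0,\ldots,c_q)
\qquad\text{whenever }\alpha_0<\cdots<\alpha_q,
\end{equation}
where $S$ counts sign changes and ignores zero values. A positive continuous P\'olya frequency density is thus $1$-regular. Clearing denominators shows that the Student density with an odd number $\nu$ of degrees of freedom is $(\nu+1)$-regular. In particular, the Cauchy density is $2$-regular.

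\begin{theorem}\label{th:general}
Let $k\ge2$.
\begin{enumerate}[{\rm (i)}]
\item If $f$ is $\lambda$-regular and $n\ge\lambda(4k-2)$, then mixtures of $k$ components are identifiable on $n$ items. Moreover, such a mixture is determined by the ranking distributions that it induces on the subsets of $\lambda(4k-2)$ items.
\item If $f$ is a positive continuous P\'olya frequency density and $2\le n\le2k-1$, then mixtures of $k$ components are not identifiable on $n$ items.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:general}.
\end{proof}

\begin{remark}
Part {\rm (ii)} is due to \cite{ZPX} for Gumbel noise and to \cite{ZVX} for symmetric noise. We include a short proof that uses the configuration of \cite{ZPX}.
\end{remark}

\begin{remark}
Positivity of $f$ cannot be dropped from part {\rm (i)}. Take standard exponential noise, which satisfies \eqref{eq:vd}, and $\theta=(\alpha,0,\ldots,0)$ with $\alpha\le0$. By lack of memory, $P_\theta=e^\alpha P_0+(1-e^\alpha)P'$, where $P'$ is uniform on the rankings that place item $1$ last. These distributions are collinear, so mixtures of two components are not identifiable for any $n\ge2$.
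\end{remark}

\subsection{Gaussian Noise}

\subsubsection{Equal Variances}
For the Thurstone model, the two bounds of Theorem \ref{th:general} differ by a factor of about two. Our main theorem removes this factor.

\begin{theorem}\label{th:sharp}
There is an absolute constant $C$ such that, for all $k\ge2$ and all $n\ge 2k+C$, mixtures of $k$ Thurstone models are identifiable on $n$ items. Consequently, if $n^*(k)$ is the least integer such that identifiability holds for all $n\ge n^*(k)$, then
\[
2k\le n^*(k)\le\min\{4k-2,\ 2k+C\}.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:sharp}.
\end{proof}

\subsubsection{Unknown Variances}
In the \textit{heteroscedastic Thurstone model} the utilities $U_j\sim N(\mu_j,\sigma_j^2)$ are independent, and all $\mu_j\in\R$ and $\sigma_j>0$ are parameters. Applying one increasing affine map to all the utilities does not change the ranking. We therefore identify parameters related by such a map, separately for each component of a mixture.

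\begin{theorem}\label{th:hetero}
For all $k\ge2$ and all $n\ge8k-3$, mixtures of $k$ heteroscedastic Thurstone models are identifiable on $n$ items.
\end{theorem}
\begin{proof}
See Section \ref{sec:hetero}.
\end{proof}

\section{Proof of Theorem \ref{th:general}}\label{sec:general}

Throughout this section $f$ is $\lambda$-regular. For a set $B$ of items, let $P^B_\theta$ be the distribution of the ranking induced on $B$. We say that $\theta$ and $\theta'$ \textit{agree on $B$} if $\theta-\theta'$ is constant on $B$. In that case $P_\theta^B=P_{\theta'}^B$.

A \textit{statistic on $B$} is a real function $g$ of the ranking induced on $B$, and $\widehat g(\theta)$ denotes its expectation under $P_\theta$. If $g$ and $h$ are statistics on disjoint sets, then the independence of the utilities gives
\begin{equation}\label{eq:product}
\widehat{gh}(\theta)=\widehat g(\theta)\,\widehat h(\theta).
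\end{equation}
We say that $g$ \textit{separates $\theta^0$ from} $\theta^1,\ldots,\theta^q$ if $\widehat g(\theta^0)\ne0$ and $\widehat g(\theta^i)=0$ for $1\le i\le q$.

Since $f>0$, the probability that $U_a>U_b$ is a strictly increasing function of $\theta_a-\theta_b$. Subtracting a constant from the indicator of this event, we see that for each $d\in\R$ there is a statistic $g$ on $\{a,b\}$ with
\begin{equation}\label{eq:pair}
\widehat g(\theta)=0\quad\Longleftrightarrow\quad\theta_a-\theta_b=d.
\end{equation}

The next lemma uses items on which the components agree as probes for the utility of one further item.

\begin{lem}\label{lem:probe}
Let $Q$ be a set of items and let $j\notin Q$. Consider finitely many models with independent utilities. Suppose that each item of $Q$ has a positive density that is the same in all the models, and that item $j$ has a continuous density $f_i$ in the $i$-th model. Let $P_i$ be the ranking distribution on $Q\cup\{j\}$ in that model. If $D=\sum_ic_if_i$ is not identically zero and has at most $\#Q$ sign changes, then $\sum_ic_iP_i\ne0$.
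\end{lem}
\begin{proof}
Let $s$ be the number of sign changes of $D$. Choose $x_1<\cdots<x_s$ such that $D(x)\prod_{l=1}^s(x-x_l)$ is everywhere nonnegative or everywhere nonpositive. Take distinct items $a_1,\ldots,a_s\in Q$, and let $G_l$ be the distribution function of $U_{a_l}$. The function
\[
g=\prod_{l=1}^s\big(\one\{U_{a_l}<U_j\}-G_l(x_l)\big)
\]
is a statistic on $Q\cup\{j\}$. Conditioning on $U_j$ gives
\[
\sum_ic_i\,{\mathbb E}_{P_i}[g]=\int_\R D(x)\prod_{l=1}^s\big(G_l(x)-G_l(x_l)\big)\,dx.
\]
Each $G_l$ is strictly increasing. Hence the integrand is continuous, does not change sign and is not identically zero. The integral is therefore nonzero.
\end{proof}

\begin{lem}\label{lem:star}
Let $q\ge1$, $\#Q\ge\lambda q$ and $j\notin Q$. Suppose that each of $\theta^1,\ldots,\theta^q$ agrees with $\theta^0$ on $Q$ but not on $Q\cup\{j\}$. Then some statistic on $Q\cup\{j\}$ separates $\theta^0$ from $\theta^1,\ldots,\theta^q$.
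\end{lem}
\begin{proof}
After adding constants, we may assume that all the vectors coincide on $Q$. Then $\theta^i_j\ne\theta^0_j$ for $i\ge1$. After discarding repetitions, we may assume that all the numbers $\theta^i_j$ are distinct.

Distinct translates of $f$ are linearly independent, because the Fourier transform of $f$ does not vanish near the origin. By Definition \ref{def:index} and Lemma \ref{lem:probe}, the distributions $P^{Q\cup\{j\}}_{\theta^i}$ are linearly independent. So some linear functional is nonzero on the one with $i=0$ and vanishes on the others. Every linear functional on these distributions is the expectation of a statistic.
\end{proof}

We now show that these two kinds of statistics can always be placed on disjoint sets of items.

\begin{prop}\label{prop:isolate}
Let $I$ be a set of at least $2\lambda q$ items, and suppose that none of $\theta^1,\ldots,\theta^q$ agrees with $\theta^0$ on $I$. Then some statistic on at most $2\lambda q$ items of $I$ separates $\theta^0$ from $\theta^1,\ldots,\theta^q$.
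\end{prop}
\begin{proof}
Put $\delta^i=\theta^i-\theta^0$. Assign pairwise disjoint pairs of items to as many indices $i\in[q]$ as possible, subject to the condition that $\delta^i$ is not constant on the pair assigned to $i$. Let $r$ be the number of unassigned indices. If $r=0$, the result follows from \eqref{eq:pair} and \eqref{eq:product}. Assume that $r\ge1$, and let $F$ be the set of unused items. Then
\[
\#F\ge2\lambda q-2(q-r)\ge2\lambda r\ge2 .
\]

Let $i$ be an unassigned index. By maximality, $\delta^i$ is constant on $F$. It takes a different value at some item $j=j(i)\notin F$, which we call a \textit{center}. This item belongs to a pair $\{j,j'\}$ assigned to some index $i'$.

We claim that $\delta^{i'}$ is constant on $F\cup\{j'\}$. Otherwise $\delta^{i'}_u\ne\delta^{i'}_{j'}$ for some $u\in F$. Choose $u'\in F\setminus\{u\}$. Assigning $\{j',u\}$ to $i'$ and $\{j,u'\}$ to $i$ contradicts maximality, and the claim follows. Since $\delta^{i'}_j\ne\delta^{i'}_{j'}$, the vector $\theta^{i'}$ agrees with $\theta^0$ on $F$ but not on $F\cup\{j\}$. The claim also shows that $j'$ is not a center, since otherwise $\delta^{i'}$ would be constant on $F\cup\{j\}$.

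For each center $j$, let $r_j\ge1$ be the number of unassigned indices $i$ with $j(i)=j$. Group these indices with the index whose pair contains $j$. Since
\[
\sum_j\lambda(r_j+1)\le2\lambda r\le\#F,
\]
there are disjoint sets $Q_j\subseteq F$ with $\#Q_j=\lambda(r_j+1)$. By Lemma \ref{lem:star}, a statistic on $Q_j\cup\{j\}$ separates $\theta^0$ from the $r_j+1$ vectors in the group of $j$.

Every index outside these groups has a pair that contains no center, and we apply \eqref{eq:pair} to that pair. All the sets used are disjoint, so the product of the statistics separates $\theta^0$ from $\theta^1,\ldots,\theta^q$. Finally, $1+\lambda(r_j+1)\le2\lambda(r_j+1)$, so at most $2\lambda$ items are used per index.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
(i) Subtract two different mixing measures. The result is $\sum_{i=0}^qc_i\delta_{\theta^i}$, where $q\le2k-1$, every $c_i$ is nonzero, and no two of the vectors agree on $[n]$. Proposition \ref{prop:isolate} gives a statistic $g$ on at most $\lambda(4k-2)$ items with
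\[
\sum_{i=0}^qc_i\,\widehat g(\theta^i)=c_0\,\widehat g(\theta^0)\ne0.
\]
Hence the two mixtures induce different ranking distributions on these items.

(ii) First let $n=2k-1$. Take $\alpha_1<\cdots<\alpha_{2k}$ and $\theta^i=(\alpha_i,0,\ldots,0)$. Under $P_{\theta^i}$, the probability of a ranking depends only on the position of item $1$. These $2k$ distributions therefore lie in a space of dimension $2k-1$, and $\sum_ic_iP_{\theta^i}=0$ for some $c\ne0$.

By Lemma \ref{lem:probe}, the function $\sum_ic_if(\cdot-\alpha_i)$ has at least $2k-1$ sign changes. By \eqref{eq:vd}, the $c_i$ are nonzero and alternate in sign. They also sum to zero. Their positive and negative parts, after normalization, give two different mixtures of $k$ components with the same ranking distribution. For $2\le n<2k-1$, restrict these mixtures to the first $n$ items.
\end{proof}

\section{Proof of Theorem \ref{th:sharp}}\label{sec:sharp}

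In this section the noise is standard normal, so $\lambda=1$. Proposition \ref{prop:isolate} loses a factor of two because a comparison uses two items and may remove only one component. Our main task is to find four items that remove four components. We first do this when the four items consist of two identical pairs. We then show that, among sufficiently many items, distinct items can take the place of identical ones.

We call a set or function \textit{definable} if it is definable in the Pfaffian closure of the real field. We need the following facts about this structure; see \cite{vdD} for the terminology.
\begin{enumerate}[(F1)]
\item It is o-minimal \cite{Speissegger}. In particular, the finite members of a definable family of sets have bounded cardinality \cite{vdD}.
\item The exponential function is definable, and so is every analytic function on $\R^p$ whose partial derivatives are definable \cite{Speissegger}.
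\item Every definable set is a finite disjoint union of analytic cells \cite{LS}. An analytic cell is a connected real analytic submanifold. Its nonempty fibers over an initial segment of the coordinates are analytic cells of a common dimension.
\end{enumerate}

The probability of a given ranking is a nondegenerate multivariate normal distribution function, with fixed covariance, evaluated at differences of the $\theta_j$. Such a function is real analytic. Each of its partial derivatives is a univariate normal density times a normal distribution function of one lower dimension, composed with a linear map. By (F2) and induction on the dimension, \textit{all ranking probabilities are analytic and definable functions of $\theta$}.

\begin{lem}\label{lem:five}
There is an integer $K_0$ such that, for any distinct $t_1,\ldots,t_{K_0}\in\R$, the four-item distributions $P_{(t_i,t_i,0,0)}$ span a space of dimension at least $5$.
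\end{lem}
\begin{proof}
Give the label $\mathsf A$ to the two items with mean $t$ and the label $\mathsf B$ to the other two, and read the labels from the top of the ranking. Let $p_1(t),\ldots,p_5(t)$ be the probabilities of the words
\[
\mathsf{AABB},\qquad\mathsf{ABAB},\qquad\mathsf{ABBA},\qquad\mathsf{BABA},\qquad\mathsf{BBAA}.
\]
Let $y_l\in\{0,1\}^4$ mark the positions of $\mathsf A$ in the $l$-th word, and let $\mathcal C=\{x\in\R^4:x_1\ge x_2\ge x_3\ge x_4\}$. Then $p_l(t)=4\Pr(ty_l+Z\in\mathcal C)$, where $Z$ is standard normal in $\R^4$. Since $\mathcal C$ is a convex cone with nonempty interior, the usual Gaussian tail estimate gives
\[
\lim_{t\to+\infty}t^{-2}\log p_l(t)=-\tfrac12\operatorname{dist}(y_l,\mathcal C)^2 .
\]
The nearest points of $\mathcal C$ to $y_1,\ldots,y_4$ are
\[
(1,1,0,0),\qquad(1,\tfrac12,\tfrac12,0),\qquad(1,\tfrac13,\tfrac13,\tfrac13),\qquad(\tfrac12,\tfrac12,\tfrac12,\tfrac12).
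\]
The squared distances are $0$, $\frac12$, $\frac23$ and $1$.

Suppose that $\sum_l\gamma_lp_l\equiv0$. As $t\to-\infty$, we have $p_5(t)\to1$ while the other four functions tend to zero, so $\gamma_5=0$. The remaining functions have different rates of decay as $t\to+\infty$, so all the $\gamma_l$ vanish.

Thus, for $\gamma\ne0$, the function $\sum_l\gamma_lp_l$ is analytic and not identically zero. Its zero set is discrete and definable, and hence finite. By (F1), there is an integer $K_0$, independent of $\gamma$, such that this set has fewer than $K_0$ points. It follows that the matrix $(p_l(t_i))_{i\le K_0,\,l\le5}$ has rank $5$. Its rows are the images of the distributions $P_{(t_i,t_i,0,0)}$ under one linear map, which proves the lemma.
\end{proof}

\begin{lem}\label{lem:chain}
Let $H:\R^p\times\R^q\to\R$ be analytic and definable. There is an integer $N_0$ that bounds the length of every sequence $(u_1,v_1),(u_2,v_2),\ldots$ satisfying
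\begin{equation}\label{eq:chain}
H(u_l,v_l)\ne0\quad\text{for all }l,\qquad H(u_l,v_{l'})=0\quad\text{for all }l<l'.
\end{equation}
\end{lem}
\begin{proof}
We prove the following statement by induction on $d$. For every definable family $(M_z)$ of analytic cells in $\R^q$ of dimension at most $d$, the sequences that satisfy \eqref{eq:chain} and have all $v_l$ in one cell $M_z$ have bounded length. The lemma is the case of the single cell $\R^q$.

If $d=0$, each cell is a point, and the length is at most one. Let $d\ge1$. By (F3), the set
\[
\{(z,u,v):v\in M_z,\ H(u,v)=0\}
\]
is a union of analytic cells $X_1,\ldots,X_s$. The nonempty fibers of $X_e$ over $(z,u)$ form a definable family of analytic cells of some dimension $d_e$. When $d_e<d$, let $N_e$ be the bound that the induction hypothesis gives for this family.

Consider a sequence with all $v_l$ in $M_z$. The analytic function $H(u_1,\cdot)$ does not vanish at $v_1$, and $M_z$ is connected. Its zero set in $M_z$ therefore has dimension less than $d$. This zero set is the union of the fibers of the $X_e$ over $(z,u_1)$, so only cells with $d_e<d$ contribute to it. It contains $v_2,v_3,\ldots$. Every subsequence still satisfies \eqref{eq:chain}, so the fiber of $X_e$ contains at most $N_e$ terms of the sequence. Hence the length is at most $1+\sum_{e:\,d_e<d}N_e$.
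\end{proof}

Given vectors $\theta^1,\ldots,\theta^K$, call a pair of items $\{a,b\}$ \textit{rigid} if the $K$ numbers $\theta^i_a-\theta^i_b$ are all equal, and \textit{injective} if they are all different.

\begin{lem}\label{lem:block}
There is an integer $N\ge3$ with the following property. Let $K\ge K_0$, and let $A$ and $A'$ be disjoint sets of at least $N$ items each. Suppose that every pair with one item in $A$ and one in $A'$ is injective for $\theta^1,\ldots,\theta^K$. Then there is a set $B$, consisting of two items of $A$ and two items of $A'$, such that five of the distributions $P^B_{\theta^i}$ are linearly independent.
\end{lem}
\begin{proof}
We may assume that $K=K_0$. For $v,v',w,w'\in\R^{K_0}$, form the $K_0\times24$ matrix whose $i$-th row is $P_{(v_i,v_i',w_i,w_i')}$. Let $E(v,v',w,w')$ be the sum of the squares of its $5\times5$ minors. The function $E$ is analytic and definable. It is symmetric in its four arguments, because permuting them only permutes the columns.

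Apply Lemma \ref{lem:chain} to $H((v,w,w'),v')=E(v,v',w,w')$. We obtain an absolute constant $N_0\ge1$ with the following property:
\begin{enumerate}
\item[($*$)] if $E(v^l,v^{l'},w,w')=0$ for all $l\ne l'$ in some index set, then $E(v^l,v^l,w,w')\ne0$ for at most $N_0$ indices $l$.
\end{enumerate}
Set $N=N_0(N_0+1)^2+1$. For an item $j$, put $v^j=(\theta^1_j,\ldots,\theta^{K_0}_j)$. If the conclusion fails, then
\[
E(v^a,v^{a'},v^b,v^{b'})=0\qquad\text{for all distinct }a,a'\in A\text{ and distinct }b,b'\in A'.
\]

Fix a subset $A''\subseteq A'$ of $N_0+1$ items. By ($*$), for each pair of distinct $b,b'\in A''$ at most $N_0$ items $a\in A$ satisfy $E(v^a,v^a,v^b,v^{b'})\ne0$. By the choice of $N$, there is an $a\in A$ for which this quantity vanishes for all distinct $b,b'\in A''$.

Now use the symmetry of $E$ and apply ($*$) to the items of $A''$, with $w=w'=v^a$. We find $b\in A''$ with $E(v^a,v^a,v^b,v^b)=0$. This says that the distributions $P_{(t_i,t_i,0,0)}$, where $t_i=\theta^i_a-\theta^i_b$, span a space of dimension at most $4$. The $t_i$ are distinct because $\{a,b\}$ is injective, so this contradicts Lemma \ref{lem:five}.
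\end{proof}

A \textit{relation of length $K$ on a set $I$ of items} is an identity
\begin{equation}\label{eq:relation}
\sum_{i=1}^Kc_iP^I_{\theta^i}=0,
\end{equation}
where $K\ge1$, every $c_i$ is nonzero, and no two of the vectors $\theta^i$ agree on $I$.

\begin{prop}\label{prop:relation}
Let $C_0=\max\{K_0,3N\}$. Every relation of length $K$ on $n$ items satisfies $n\le K+C_0$.
\end{prop}
\begin{proof}
Suppose not, and choose a relation \eqref{eq:relation} with $n=\#I>K+C_0$ and $n$ as small as possible. No statistic can separate one of its vectors from all the others, because the coefficient of that vector is nonzero. Proposition \ref{prop:isolate} therefore gives $n<2(K-1)$, and hence $K>C_0\ge K_0$.

For $B\subset I$, divide the vectors into \textit{$B$-classes}, where two vectors are in the same class if they agree on $I\setminus B$. Let $g$ be a statistic on $B$. By \eqref{eq:product},
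\[
\sum_{i=1}^Kc_i\,\widehat g(\theta^i)\,P^{I\setminus B}_{\theta^i}=0.
\]
Collect the terms in each $B$-class, and say that a class \textit{survives} if its total coefficient is nonzero. If any classes survive, they form a relation on $n-\#B$ items. The minimality of $n$ thus implies, for $B\ne\emptyset$, that
\begin{equation}\label{eq:minimal}
\text{the number of surviving classes is either $0$ or larger than $K-\#B$.}
\end{equation}
We derive a contradiction in four steps.

\textbf{Step 1: If $\#B\le C_0$, then some $B$-class consists of a single vector.}

Let $\nu$ be the number of $B$-classes, and let $\Gamma$ be a class of the smallest size $s$. Suppose that $s\ge2$, and fix $\theta\in\Gamma$. Then
\begin{equation}\label{eq:count}
2(\nu-1)+(s-1)<s\nu\le K<\#(I\setminus B).
\end{equation}
Apply Proposition \ref{prop:isolate} on $I\setminus B$ to one representative of each class. It gives a statistic on at most $2(\nu-1)$ items of $I\setminus B$ that separates $\theta$ from all the vectors outside $\Gamma$.

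Each of the other $s-1$ vectors of $\Gamma$ agrees with $\theta$ on $I\setminus B$, but fails to agree with it on $(I\setminus B)\cup\{j\}$ for some $j\in B$. Choose one such $j$ for each vector, and group the vectors by this choice. Apply Lemma \ref{lem:star} to each group. This requires disjoint sets $Q\subseteq I\setminus B$ of total size $s-1$, and by \eqref{eq:count} they can be chosen among the items not yet used. The product of all these statistics separates $\theta$ from every other vector, which is impossible.

\textbf{Step 2: No two vectors agree on $I\setminus\{a\}$, for any item $a$.}

Otherwise there are at most $K-1$ classes for $B=\{a\}$. Take $g=1$. The singleton class given by Step 1 survives, which contradicts \eqref{eq:minimal}.

\textbf{Step 3: Every pair of items is rigid or injective.}

Call a pair \textit{mixed} if it is neither. Let $B=\{a,b\}$ be mixed. Some value $d$ is taken by $\theta^i_a-\theta^i_b$ for at least two indices $i$, but not for all. If all the $B$-classes were singletons, then between $1$ and $K-2$ of them would survive the statistic in \eqref{eq:pair}, contrary to \eqref{eq:minimal}. Hence two of the vectors agree on $I\setminus B$. We call these two vectors a \textit{witness} for $B$.

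The difference of the two vectors of a witness is constant on $I\setminus B$. By Step 2, it differs from that constant at both $a$ and $b$. Since $n\ge5$, the pair $B$ is the set on which the difference does not take its most frequent value. Different mixed pairs therefore have different witnesses.

Suppose that a mixed pair $B$ exists, and put $I'=I\setminus B$. Its witness shows that no pair in $I'$ is injective. If all pairs in $I'$ were rigid, there would be only one $B$-class, contrary to Step 1. Rigidity defines an equivalence relation on the items, so every $x\in I'$ belongs to some pair $\{x,x'\}\subseteq I'$ that is not rigid, and hence is mixed. The witness for $\{x,x'\}$ shows that $\{x,x''\}$ is not rigid for any $x''\in I'\setminus\{x,x'\}$. Thus every pair in $I'$ is mixed. Counting witnesses gives
\[
\binom K2\ge\binom{n-2}2,
\]
which contradicts $n>K+C_0$.

\textbf{Step 4: Four items remove four vectors.}

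Partition $I$ into the equivalence classes of rigidity, and let $L$ be a largest class. All the vectors agree on $L$, so Step 1 gives $\#(I\setminus L)>C_0$.

We can split $I$ into two sets $A$ and $A'$, each of which is a union of classes and has at least $N$ items. If $\#L\ge N$, take $A=L$. Otherwise, add classes to $A$ until its size first reaches $N$. Then $\#A<2N$, and its complement has more than $n-2N\ge N$ items.

By Step 3, every pair with one item in $A$ and one in $A'$ is injective. Lemma \ref{lem:block} gives a set $B$ of four items on which five of the ranking distributions are linearly independent. So there is a statistic $g$ on $B$ whose expectation is zero at four of the vectors and nonzero at a fifth.

Since $N\ge3$, the set $I\setminus B$ still meets both $A$ and $A'$. It thus contains an injective pair, and all the $B$-classes are singletons. Between $1$ and $K-4$ classes survive $g$, which contradicts \eqref{eq:minimal}.
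\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Two different mixtures of $k$ components with the same ranking distribution give a relation of length at most $2k$ on $[n]$. By Proposition \ref{prop:relation}, this forces $n\le2k+C_0$. The first assertion follows with $C=C_0+1$. The remaining bounds on $n^*(k)$ follow from Theorem \ref{th:general}.
\end{proof}

\section{Proof of Theorem \ref{th:hetero}}\label{sec:hetero}

In this section $\theta=(\mu_j,\sigma_j)_{j\in[n]}$. Two parameters \textit{agree on $B$} if one increasing affine map carries the utility distributions of the first to those of the second for all items of $B$. Such a map is determined by its action on the distribution of any single item. The product rule \eqref{eq:product} still holds. Triples now take the place of pairs.

\begin{lem}\label{lem:triple}
Let $\#B\ge3$. If two parameters induce the same ranking distribution on every triple of items in $B$, then they agree on $B$.
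\end{lem}
\begin{proof}
Fix a triple $\{a,b,c\}$ and put $Z_1=U_a-U_b$, $Z_2=U_b-U_c$ and $Z_3=U_c-U_a$. Let $\tau_l$ be the standard deviation of $Z_l$. The probabilities $\Pr(Z_l>0)$ determine the ratios ${\mathbb E}Z_l/\tau_l$.

With these ratios fixed, $\Pr(Z_l>0,Z_{l'}>0)$ is strictly increasing in the correlation of $Z_l$ and $Z_{l'}$. Indeed, its derivative with respect to the correlation is a value of the bivariate normal density \cite{Plackett}. So the ranking distribution determines all three correlations.

Since $Z_1+Z_2+Z_3=0$, the centered variables form a nondegenerate triangle in $L^2$ with side lengths $\tau_l$, and the correlations determine its angles. Hence the $\tau_l$ are determined up to a common factor. The differences of the means are then determined up to the same factor. So are the $\sigma_j$, by the identity $2\sigma_a^2=\tau_1^2+\tau_3^2-\tau_2^2$ and its analogues.

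Thus the two parameters agree on every triple in $B$. Triples that share an item have the same affine map, so one map works for all of $B$.
\end{proof}

\begin{lem}\label{lem:star2}
Lemma \ref{lem:star} holds for the heteroscedastic Thurstone model with $\lambda=2$.
\end{lem}
\begin{proof}
Apply affine maps so that all the parameters coincide on $Q$. The density of item $j$ under each $\theta^i$ with $i\ge1$ then differs from its density under $\theta^0$. Discard repetitions.

Distinct normal densities are linearly independent \cite{Teicher}. A nontrivial linear combination of $q+1$ normal densities with distinct variances has at most $2q$ zeros \cite{KMV}. Sign changes persist under small perturbations of the variances, so every linear combination of $q+1$ normal densities has at most $2q$ sign changes. By Lemma \ref{lem:probe}, the ranking distributions on $Q\cup\{j\}$ are linearly independent, and the required statistic exists.
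\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hetero}]
As in the proof of Theorem \ref{th:general}, it suffices to separate $\theta^0$ from $q\le2k-1$ parameters $\theta^1,\ldots,\theta^q$, none of which agrees with $\theta^0$ on $[n]$. Note that $n\ge4q+1$.

Assign pairwise disjoint triples to as many indices $i\in[q]$ as possible, subject to the condition that $\theta^i$ does not agree with $\theta^0$ on its triple. By Lemma \ref{lem:triple}, the two ranking distributions on that triple are different. So a statistic on the triple separates $\theta^0$ from $\theta^i$. If every index is assigned, the product of these statistics suffices.

Otherwise let $r\ge1$ be the number of unassigned indices, and let $F$ be the set of unused items. Then
\[
\#F\ge4q+1-3(q-r)\ge4r+1\ge5 .
\]
Let $i$ be unassigned. By maximality and Lemma \ref{lem:triple}, $\theta^i$ agrees with $\theta^0$ on $F$. It fails to agree on $F\cup\{j(i)\}$ for some item $j(i)$, and this item lies in the triple $T$ of some index $i'$.

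We claim that $\theta^{i'}$ also agrees with $\theta^0$ on $F$. If not, we could move $i'$ to a triple inside $F$ and assign to $i$ the item $j(i)$ together with two further items of $F$. This would contradict maximality. Since $\theta^{i'}$ does not agree with $\theta^0$ on $T$, there is an item $j(i')\in T$ such that it does not agree with $\theta^0$ on $F\cup\{j(i')\}$.

Discard all the triples $T$ that arise in this way. There are at most $r$ of them, so at most $2r$ indices are now without a triple. For each such index $i$, the parameter $\theta^i$ agrees with $\theta^0$ on $F$, and $j(i)$ lies in a discarded triple. Group these indices by the value of $j(i)$, and apply Lemma \ref{lem:star2} to each group. This requires disjoint sets $Q\subseteq F$ of total size at most $4r$, and they are available.

The resulting statistics and those of the retained triples use disjoint sets of items. By \eqref{eq:product}, their product separates $\theta^0$ from $\theta^1,\ldots,\theta^q$.
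\end{proof}

\end{document}
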